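# Instance-Optimal Reinforcement Learning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in average-reward zero-sum stochastic games with $S$ states and $A$ joint actions, with no assumption on how the game mixes. On each game, we compare the learner with someone who knows the model.

In the offline setting, the learner controls both players along one trajectory. Let $\tau_\varepsilon$ be the time needed to tell the game from the hardest single known alternative whose value differs by more than $\varepsilon$. No algorithm certifies the value to accuracy $\varepsilon$ in fewer steps. Our algorithm needs no prior knowledge and certifies the value, with stationary policies for both players, in $\tilde O(SA\tau_\varepsilon+DS^2A)$ steps. Here $D\le4\tau_\varepsilon$ is the diameter under cooperative play. We determine exactly which games have finite $\tau_\varepsilon$ for all $\varepsilon$. For these, $\tau_\varepsilon$ grows as a rational power of $1/\varepsilon$, and the exponent can be exponential in $S$. This answers a question of Wei, Hong and Lu.

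In the online setting, suppose a player who knows the game can keep its regret below $R$ for $T/(SA)$ steps. Given only $R$, our learner has regret $\tilde O(SAR)$ over $T$ steps against any opponent. The factor $SA$ cannot be improved in either setting.

## 1 Introduction

A stochastic game (SG) [24] is a Markov decision process (MDP) in which two opponents choose actions simultaneously. An unknown SG can be learned *online*, by controlling one player against an arbitrary opponent, or *offline*, by controlling both players in order to find a maximin policy.

Wei, Hong and Lu [27] studied both settings under the average-reward criterion. They assume that Player 1 can reach any state in expected time $D$, whichever stationary policy Player 2 uses. Their algorithm UCSG then has regret $\tilde O((DS^2AT^2)^{1/3})$. If Player 2 has the same power, its offline sample complexity is $\tilde O(DS^2A/\varepsilon^3)$. They ask whether a game can still be learned when the states are reachable only through the cooperation of both players, and suggest that polynomial offline sample complexity might be possible. This raises a broader question: which games can be learned, and what determines how long it takes?

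We answer it for every finite game, up to logarithms, a factor $SA$ and, offline, one additive term independent of the accuracy. A game can be learned offline with a certificate exactly when its cooperative diameter is finite and its value does not depend on the initial state. Even among these games, the sample complexity can be doubly exponential in $S$, so the suggested polynomial bound fails. Under the assumption of [27], our results give sample complexity $\tilde O(DSA/\varepsilon^2+DS^2A)$, whose leading term is optimal.

Earlier offline bounds for this criterion concern restricted classes. For weakly communicating MDPs with bias span $H$ and a simulator, Zurek and Chen [29] obtain $\tilde O(HSA/\varepsilon^2)$ without knowing $H$. Along a single trajectory, Tuynman, Degenne and Kaufmann [25] obtain a leading term $D^2SA/\varepsilon^2$; see also [21]. Recent results for games assume a solution of the Bellman equation [20], a known transition support [14], or a bounded distance parameter in turn-based reachability games [4]. Rare transitions are a known obstacle to certification [2]. Our offline benchmark is a two-point modulus in the sense of Donoho and Liu [10] and Cai and Low [9]. Such moduli were applied to discounted MDPs in [19].

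In the online setting, R-max [8] competes with a finite-horizon policy at a cost polynomial in its horizon. Jafarnia-Jahromi, Jain and Nayyar [16] prove Bayesian regret $\tilde O(HS\sqrt{AT})$ under a diameter assumption. For MDPs the leading term $\sqrt{HSAT}$ is known [7]. Episodic games, including those with hidden actions, are treated in [22] and its references. Our online bound holds for all finite games and has no additive burn-in term.

We build on the leave-one-state-out idea of Agarwal, Kakade and Yang [1] and the explore-or-exploit argument of Kearns and Singh [18]. We also use coverage-driven exploration as in [3], and the dual form of empirical-likelihood bounds [15]. The online proof takes a union bound over update schedules, as Zhang, Chen, Lee and Du [28] do. Their argument uses independence between the layers of an episodic problem, which a game with cycles lacks. We replace it by discarding samples that fail a holdout test, in the spirit of [11], and revealing the samples in the reverse of the order in which they were retired.

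## 2 Preliminaries

**Games and Policies.** A game is $M=(\mathcal S,\mathcal A^1\times\mathcal A^2,r,p)$, with $S=|\mathcal S|$ and $A=|\mathcal A^1||\mathcal A^2|$. A *pair* $x=(s,a^1,a^2)$ is a state together with a joint action. It gives Player 1 a deterministic reward $r(x)\in[0,1]$, and the next state has law $p_x$. Both $r$ and $p$ are unknown. States, past actions and rewards are observed. Policies may be randomized and history-dependent. A *controller* is a policy that chooses the joint action.

For a vector $h$ and a distribution $q$ on $\mathcal S$, write $qh=\sum_sq(s)h(s)$. For a function $Q$ on pairs, $\operatorname{val}\{Q\}(s)$ is the value of the matrix game $Q(s,\cdot,\cdot)$.

**The Game Value.** Let $V_\lambda=\operatorname{val}\{r+(1-\lambda)pV_\lambda\}$. The average-reward value $\rho^*(M,s)$ exists and equals $\lim_{\lambda\to0}\lambda V_\lambda(s)$ [5, 23]. Suppose a stationary policy $\pi^1$ satisfies

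$$\rho+h(s)\le\sum_{a^1}\pi^1(a^1|s)\,[r(x)+p_xh]\qquad\text{for all }s,a^2. \tag{1}$$

By telescoping, it guarantees average reward $\rho$ from every state. The symmetric statement holds for Player 2. In particular, a solution of the *Bellman equation* $\rho+h=\operatorname{val}\{r+ph\}$ shows that the value is $\rho$ at every state. A solution need not exist. The *span* of $h$ is $\max h-\min h$.

**The Cooperative Diameter.** From now on, $D\in[1,\infty]$ is the least number such that some controller moves from any state to any other in expected time at most $D$.

**Notation.** We take $T\ge2$ and $\delta\le1/2$, and put $\iota=C_0\log(SAT/\delta)$ for a large universal constant $C_0$. The symbol $\tilde O$ hides powers of $\iota$. In lemmas, *w.h.p.* means with probability at least $1-\delta/(10T)$. For distributions on $\mathcal S$, let

$$d(q,q')=-2\log\sum_s\sqrt{q(s)q'(s)}.$$

## 3 Problem Settings and Results Overview

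### 3.1 The Offline Setting

The learner controls both players for $T$ steps, without resets. It outputs two stationary policies and the payoffs they are certified to guarantee. The offline version of UCSG also produces bounds of this kind.

Two games on the same states and actions are *distinguishable in $n$ steps from $s$* if, for some controller started at $s$, their $n$-step histories have total variation distance at least $1/4$. The controller may depend on both games.

**Definition.** For $0<\varepsilon<1/2$, let $\tau_\varepsilon(M)$ be the least $n\ge1$ with the following property. For every $s$, every game $M'$ with $|\rho^*(M',s)-\rho^*(M,s)|>\varepsilon$ is distinguishable from $M$ in $n$ steps from $s$. If no such $n$ exists, put $\tau_\varepsilon=\infty$.

**Theorem 3.1.** *Algorithm 2 takes only $T$ and $\delta$ as parameters. On every game, with probability at least $1-\delta$, its output $(\pi^1,\pi^2,\underline\rho,\overline\rho)$ has the following properties.*

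*(a) From every state, $\pi^1$ guarantees at least $\underline\rho$, and $\pi^2$ holds Player 1 to at most $\overline\rho$.*

*(b) For every $\varepsilon$ such that $T\ge\tilde O(SA\,\tau_\varepsilon(M)+DS^2A)$, both $\underline\rho$ and $\overline\rho$ are within $\varepsilon+3/T$ of $\rho^*(M,s)$, for every $s$.*

*Conversely, suppose that a $T$-step algorithm, in every game and from every initial state, outputs an interval containing that state's value with probability at least $3/4$. Suppose that on $M$, from every $s$, its interval lies within $\varepsilon$ of $\rho^*(M,s)$ with probability at least $1/2$. Then $T\ge\tau_\varepsilon(M)$.*

Call $M$ *learnable* if $\tau_\varepsilon(M)<\infty$ for every $\varepsilon$.

**Theorem 3.2.**

*(a) Always $D\le4\tau_\varepsilon$. A game is learnable if and only if $D<\infty$ and $\rho^*(M,s)$ does not depend on $s$.*

*(b) For a learnable game, $\tau_\varepsilon=\Theta(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, for some rational $\alpha\ge0$. The constants depend on the game.*

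*(c) If the Bellman equation has a solution of span at most $H$, where $H\ge1$, then $\tau_\varepsilon=O(D+H/\varepsilon^2)$. For fixed $p$, the reward functions with constant value but no solution form a Lebesgue null set.*

*(d) For every $S\ge3$ there is a learnable game with deterministic transitions, two actions per player and $D\le S$, in which $\tau_\varepsilon\ge\frac12(8\varepsilon)^{-2^{S-2}}$ for all $\varepsilon\le1/8$.*

By part (a), the number of steps in Theorem 3.1(b) is always $\tilde O(S^2A\tau_\varepsilon)$. It is $\tilde O(SA\tau_\varepsilon)$ once $\tau_\varepsilon\ge DS$.

### 3.2 The Online Setting

The learner controls Player 1 only. For a target $\rho\in[0,1]$, define the *deficit* $\Delta_j(\rho)=\sum_{t\le j}(\rho-r_t)$. When $\rho$ is the game value, this is the regret of [27].

Let $R_n(M,\rho)$ be the infimum of those $R\ge1$ for which a player who knows $M$ can ensure, from every state and against every opponent,

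$$\Pr\Big[\max_{j\le n}\Delta_j(\rho)\le R\Big]\ge\frac12 .$$

Apart from the convention $R\ge1$, no learner can do better.

**Theorem 3.3.** *Run Algorithm 3 with parameters $T,\delta,R$. For every game, every opponent and every $\rho$ with $R_{\lceil T/(SA)\rceil}(M,\rho)<R$, with probability at least $1-\delta$,*

$$\max_{j\le T}\Delta_j(\rho)=\tilde O(SA\,R).$$

Following [27], let $L_\varepsilon$ count the offline steps at which Player 1's current stationary policy is not $\varepsilon$-maximin.

**Corollary 3.4.** *Suppose the Bellman equation has a solution of span at most $H$, where $H\ge1$. With probability at least $1-\delta$, one can achieve $L_\varepsilon=\tilde O(HSA/\varepsilon^2+DS^2A)$ without knowing $H$ or $D$. Given $H$, one can achieve regret $\tilde O(\sqrt{HSAT}+HSA)$.*

Under either assumption of [27], both $H$ and $D$ can be bounded by the diameter used there [27, Appendix E]. MDPs of diameter $D$ already require $\Omega(DSA/\varepsilon^2)$ samples [26] and $\Omega(\sqrt{DSAT})$ regret [17]. Hence the factor $SA$ cannot be reduced in Theorem 3.1 or Theorem 3.3.

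## 4 The Planning Step

Both algorithms plan in the same way. Let $\mathcal G\subset\mathbb R$ be finite, and let $\mathcal R=\{0,1/T,\dots,1\}$. For each state $s$ and each $\rho\in\mathcal R$, we are given a nondecreasing function $f_{s,\rho}:\mathcal G^S\to\mathbb R$, built from data collected at $s$.

Call $(\rho,v)$ *feasible* if $v(s)\le f_{s,\rho}(v)$ for all $s$. The *top solution* consists of the largest feasible $\rho$ and the coordinatewise largest $v$ that is feasible with it.

**Lemma 4.1.** *If a feasible pair exists, so does the top solution. For each $s$, its vector belongs to a set $\mathcal C_s$ of at most $|\mathcal R||\mathcal G|$ vectors, determined by the functions $f_{s',\rho}$ with $s'\ne s$.*

*Proof.* Fix $\rho$. If two vectors satisfy the constraints at some set of states, then so does their maximum, by monotonicity. This gives existence.

For each $\rho$ and $g\in\mathcal G$, consider the vectors with $v(s)=g$ that satisfy the constraints at all states other than $s$. If there are any, put the largest in $\mathcal C_s$. Let $(\rho,v)$ be the top solution, and let $v'$ be the member of $\mathcal C_s$ indexed by $(\rho,v(s))$. Then $v'\ge v$, and

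$$v'(s)=v(s)\le f_{s,\rho}(v)\le f_{s,\rho}(v').$$

So $v'$ is feasible, and $v'=v$. ∎

The lemma needs no contraction or stability property, which is why we can dispense with mixing assumptions.

## 5 Analysis of the Offline Setting

We first collect enough data that no short experiment can tell $M$ from a game within sampling error. We then show that each certified bound is nearly as good as the value of one such game. The lemmas are proved in Appendix B.

### 5.1 Collecting the Samples

Divide time into episodes of even length $B$. Let $m(x)$ be one plus the number of plays of $x$ before the current episode. Let $\hat p_x$ be the empirical law, chosen arbitrarily if there is no sample. A kernel $\tilde p$ is *plausible* if

$$\|\sqrt{\tilde p_x}-\sqrt{\hat p_x}\|_2^2\le S\iota/m(x)\qquad\text{for all }x.$$

A *goal* $(b,y)$ consists of a function $b\ge0$ on pairs and a number $y>0$. An episode *meets* it if $\sum_tb(x_t)\ge y$. It is *attainable* from a state if some controller meets it in $M$ with probability at least $1/2$. To *pursue* a goal, choose the plausible kernel and controller that maximize the probability of meeting it from the current state, and run that controller for one episode.

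> **Algorithm 1: Collect$(B,K)$**
>
> 1. Set $\theta=64SA\iota/K$. For $K$ episodes, pursue $(1/m,\theta)$. Then set $n(x)=m(x)$.
> 2. Repeat for at most $K'=2^{13}K\lceil\log_2(2SA)\rceil$ episodes. Let $U$ be the set of pairs played fewer than $n(x)$ times during Step 2. Stop if $U$ is empty. Otherwise pursue $(\mathbf 1_U/n,\ |U|/(64K))$.
> 3. If $U$ is empty, *succeed* and return the first $n(x)$ successors of each $x$ seen in Step 2.

Step 1 chooses the sample sizes. Step 2 obtains fresh samples, which are independent given those sizes.

**Lemma 5.1.** *Suppose $B\ge8D$ and $K\ge K_0:=2^{13}S^2A\iota^2$. Then w.h.p. Collect succeeds, and its counts $n$ have the following property. For every $N$, every initial state and every controller in $M$,*

$$\mathbb E\sum_{t\le N}\frac1{n(x_t)}\le6\theta\Big(1+\frac{2N}B\Big). \tag{2}$$

### 5.2 Certifying the Policies

For a positive vector $u$, let $\mathrm{GM}_x(u)$ be its geometric mean over the $n(x)$ returned successors of $x$. Define

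$$\underline Q_x(v)=r(x)+\max_{c\in\{1/T,2/T,\dots,T^2\}}\Big[e^{-\iota/n(x)}\,\mathrm{GM}_x(v+c)-c\Big].$$

> **Algorithm 2: Certify$(T,\delta)$**
>
> Start with the bounds $0$ and $1$ and arbitrary policies. For each $B=2,4,\dots,2^{\lfloor\log_2T\rfloor}$:
>
> 1. Take the largest integer $K$ with $(K+K')B\le T/\log_2T$. If $K\ge1$, run Collect$(B,K)$ with fresh counters.
> 2. If it succeeds, compute the top solution $(\underline\rho,v)$, if one exists, for $\mathcal G=\{0,1/T,\dots,T\}$ and $f_{s,\rho}(v)=\operatorname{val}\{\underline Q(v)\}(s)-\rho$. Let $\pi^1$ be maximin for $\underline Q(v)$.
> 3. Obtain $\overline\rho$ and $\pi^2$ in the same way, exchanging the players and using the reward $1-r$.
>
> Output the best lower and upper bounds found, with their policies.

The next two lemmas concern one call of Collect, conditionally on its Step 1. Their versions for Player 2 are symmetric.

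**Lemma 5.2.** *W.h.p., if a triple $(\underline\rho,v,\pi^1)$ is computed, it satisfies (1) in $M$.*

**Lemma 5.3.** *There is a game $M^-$ with the rewards of $M$, a constant value $\rho^-$, and*

$$d(p_x,p_x^-)\le\kappa(x):=\frac{2\iota}{n(x)}+\frac2T\qquad\text{for all }x,$$

*such that w.h.p., if Collect succeeds, the final lower bound is at least $\rho^--3/T$.*

*Proof of Theorem 3.1.* Part (a) follows from Lemma 5.2 and a union bound.

For (b), consider the call with $8D\le B<16D$. The condition on $T$ gives $K\ge K_0$, and we have $\theta=\tilde O(SAB/T)$. Put $N=\tau_\varepsilon$. By (2), every controller in $M$ satisfies

$$\mathbb E\sum_{t\le N}\kappa(x_t)=\tilde O\Big(\frac{SA(D+N)}T\Big)\le10^{-3}.$$

Stop the controller just before this sum would exceed $1/100$. In $M$, this happens with probability at most $1/10$. By Lemma A.1, the stopped histories in $M$ and $M^-$ have total variation distance at most $1/10$. The full histories therefore have distance at most $1/5$.

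So $M^-$ is not distinguishable from $M$ in $\tau_\varepsilon$ steps from any state. By the definition of $\tau_\varepsilon$, we get $|\rho^--\rho^*(M,s)|\le\varepsilon$ for every $s$. Lemma 5.3 and part (a) give the claim for $\underline\rho$, and $\overline\rho$ is symmetric. None of the events used depends on $\varepsilon$.

For the converse, take $s$ and $M'$ as in the definition of $\tau_\varepsilon$. The event that the interval lies within $\varepsilon$ of $\rho^*(M,s)$ has probability at least $1/2$ in $M$ and at most $1/4$ in $M'$. So the algorithm distinguishes the two games in $T$ steps. ∎

## 6 Analysis of the Online Setting

Put $\eta=1/(20R)$ and $\mathcal G=\{0,1/T,\dots,1\}$. For $j=1,\dots,5$, define

$$\Phi_j(q,v)=-\frac1j\log\big(q\,e^{-jv}\big).$$

This is a risk-averse average of $v$, and it is nondecreasing in $v$. The first lemma turns the benchmark $R_n$ into a Bellman-type inequality. The lemmas of this section are proved in Appendix C.

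**Lemma 6.1.** *Suppose $R_n(M,\rho)<R$, and let $\rho'=\rho-7R/n-20R/T$. There are $v^*\in\mathcal G^S$ and a stationary $\pi^*$ such that, for all $s,a^2$,*

$$\sum_{a^1}\pi^*(a^1|s)\,e^{\eta(\rho'-r(x))-\Phi_5(p_x,v^*)}\le e^{-v^*(s)}.$$

### 6.1 The Algorithm

Let $\Lambda=\lceil\log_2T\rceil$. Split the successors observed at each pair into consecutive *batches*. Batch $i=0,1,\dots$ consists of $2\Lambda$ *folds* of size $2^i$. Each level $\ell=1,\dots,\Lambda$ of a batch has its own training fold and test fold. Inside $\Phi_j$, a fold stands for its empirical law.

Each pair uses its latest complete batch and a current level $\ell$. Let $F$ and $F'$ be the training and test folds at that level. Define

$$Q_x(v)=\eta\,r(x)+\Phi_4(F,v)+\iota/|F|.$$

The pair *passes the test at $v$* if

$$\Phi_4(F,v)\le\Phi_2(F',v)+2^\ell/|F|. \tag{3}$$

A pair with no complete batch has $Q_x(v)=2$ and always passes. At level $\Lambda$ the test also always passes, since its left side is at most $1$.

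> **Algorithm 3: Plan-and-Test$(T,\delta,R)$**
>
> 1. Compute the top solution $(\hat\rho,v)$ for
> $$f_{s,\rho}(v)=-\eta\rho-\log\min_{\pi}\max_{a^2}\sum_{a^1}\pi(a^1)e^{-Q_x(v)}.$$
> Let $\pi^1(\cdot|s)$ attain the minimum.
> 2. If some pair fails the test at $v$, *raise* the level of one such pair by one and return to Step 1.
> 3. Play $\pi^1$ until some pair completes a batch. *Promote* that pair to the new batch at level $1$, and return to Step 1.

The top solution exists because $(0,\mathbf 0)$ is feasible. There are at most $J=SA\Lambda^2$ raises and promotions in total.

### 6.2 Bounding the Overestimation

Let $\hat\rho_t$, $v_t$ and $Q^t$ be the quantities in use at time $t$, and put

$$\beta_t=Q^t_{x_t}(v_t)-\eta\,r(x_t)-\Phi_1(p_{x_t},v_t).$$

The next lemma is the main step. A union bound over all possible vectors $v_t$ would give $S^2A$ in place of $SA$.

**Lemma 6.2.** *W.h.p., $\sum_{t\le j}\beta_t=\tilde O(SA)$ for all $j\le T$.*

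*Proof of Theorem 3.3.* Apply Lemma 6.1 with $n=\lceil T/(SA)\rceil$. The vector $v^*$ is fixed. So by Lemma A.2, w.h.p. $Q^t_x(v^*)\ge\eta r(x)+\Phi_5(p_x,v^*)$ for all $t$ and $x$. Then $v^*$ is feasible with every grid value at most $\rho'$, and $\hat\rho_t\ge\rho'-1/T$.

Given the past and $x_t$, the expectation of

$$\exp\big(\eta(\hat\rho_t-r_t)+v_t(s_t)-v_t(s_{t+1})-\beta_t\big)$$

equals $\exp(\eta\hat\rho_t+v_t(s_t)-Q^t_{x_t}(v_t))$. By feasibility, the average of this over Player 1's action is at most $1$, whatever Player 2 does. The product of the displayed factors is therefore a nonnegative supermartingale.

The vector $v_t\in[0,1]^S$ changes at most $J$ times. Ville's inequality gives, w.h.p. and for all $j\le T$,

$$\eta\sum_{t\le j}(\hat\rho_t-r_t)\le\sum_{t\le j}\beta_t+(J+1)+\iota=\tilde O(SA).$$

Finally, $T(\rho-\rho'+1/T)\le7SAR+20R+1$. ∎

**Remark 6.3.** Some prior information is necessary, for a reason familiar from [12]. Suppose a safe action pays $1/2$, while a second action pays $0$ and reaches an absorbing state with probability $q$. If $q=0$ and that state pays $1/2$, the benchmark is $1$, so the learner may try the second action only $\tilde O(1)$ times. If $q=T^{-1/2}$ and that state pays $1$, the benchmark is $O(\sqrt T)$, but the same learner has linear regret.

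## 7 Which Games Can Be Learned

**Lemma 7.1.** *Suppose (1) holds with $\rho\in[0,1]$, $h\in[0,H]^S$ and $H\ge1$. Under $\pi^1$, against any opponent, $\max_{j\le n}\Delta_j(\rho)\le H+8\sqrt{H^2+Hn}$ with probability at least $0.9$.*

The proof is in Appendix A.

*Proof of Theorem 3.2.*

**Parts (a) and (b).** Fix $s\ne s'$. Make $s'$ absorbing with reward $0$ or $1$, whichever is farther from $\rho^*(M,s)$. Let every other pair jump to $s'$ with an arbitrarily small positive probability. The value at $s$ changes by at least $1/2$. Apart from these jumps, the two games agree until $s'$ is reached. Hence some controller in $M$ reaches $s'$ from $s$ within $\tau_\varepsilon$ steps with probability at least $1/4$. Repeating from the current state gives $D\le4\tau_\varepsilon$.

Now assume $D<\infty$. Consider the games $M'$ with the rewards of $M$ whose value differs by more than $\varepsilon$ at some state. Let $\omega(\varepsilon)$ be the infimum over these games of $\max_x\|\sqrt{p_x}-\sqrt{p'_x}\|_2^2$, capped at $1$. Then

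$$\frac1{32\,\omega(\varepsilon)}\le\tau_\varepsilon\le O\Big(\frac D{\omega(\varepsilon)}\Big). \tag{4}$$

The lower bound follows from Lemma A.1, since $d(q,q')\le2\|\sqrt q-\sqrt{q'}\|_2^2$ when this squared norm is at most $1$. For the upper bound, navigate as if the game were $M$, collect $O(1/\omega)$ samples of the pair that differs most, and apply the likelihood-ratio test. Declare $M'$ if this takes more than $O(D/\omega)$ steps. If instead the rewards differ, one sample of a suitable pair suffices.

Suppose the value is a constant $\rho$. The vector $h=(1-\lambda)V_\lambda$ satisfies

$$\operatorname{val}\{r+ph\}=h+\lambda V_\lambda. \tag{5}$$

Choose $\lambda$ with $\|\lambda V_\lambda-\rho\|_\infty\le\varepsilon/2$. For every $p'$ close enough to $p$, the vector $\operatorname{val}\{r+p'h\}-h$ is within $\varepsilon$ of $\rho$. By (1), so are the values under $p'$. Thus $\omega(\varepsilon)>0$.

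Conversely, replace each $p_x$ by $p'_x=(1-\lambda)p_x+\lambda\mathbf 1_{s'}$. Then $\operatorname{val}\{r+p'V_\lambda\}=V_\lambda+\lambda V_\lambda(s')$. The new game therefore has constant value $\lambda V_\lambda(s')$, which tends to $\rho^*(M,s')$ as $\lambda\to0$. If two values of $M$ differ by more than $\varepsilon$, this shows $\omega(\varepsilon)=0$. Part (a) follows from (4).

The value is a limit of discounted values, so it is a semialgebraic function of the game by the Tarski–Seidenberg theorem. Hence $\omega$ is semialgebraic. A positive semialgebraic function near $0$ is asymptotic to $c\varepsilon^\alpha$ with $\alpha$ rational [6]. Together with (4), this proves (b).

**Part (c).** Let $\rho$ be the value of $M$. By symmetry, suppose $\rho^*(M',s)<\rho-\varepsilon$. Let $\pi^1$ satisfy (1) in $M$, and let $\pi^2$ be a stationary best reply to it in $M'$. Choose $n=O(H/\varepsilon^2)$ so that the bound of Lemma 7.1 is at most $\varepsilon n/4$. An *attempt* runs $(\pi^1,\pi^2)$ for $n$ steps, but ends in failure as soon as its deficit exceeds $\varepsilon n/4$.

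In $M'$, there is a state $s'$ from which an attempt fails with probability above $1/2$. Otherwise, consecutive attempts would have conditional mean length at least $n/2$, and each would have deficit at most $\varepsilon n/4+1\le\varepsilon n/2$. The average reward would then be at least $\rho-\varepsilon$, a contradiction.

Now try for $10D$ steps to reach $s'$, navigating as in $M$, and make one attempt from there. The probability of arriving and not failing is at least $0.8$ in $M$ and at most $1/2$ in $M'$. Hence $\tau_\varepsilon=O(D+n)$.

For the second claim, let $E\subseteq\mathbb R^{SA}$ be the semialgebraic set of rewards for which the Bellman equation is solvable. If $r$ has constant value $\rho$, then (5) shows that the reward $r(x)+\rho-\lambda V_\lambda(s)$ belongs to $E$. So $r\in\overline E$. The set $\overline E\setminus E$ has dimension less than $SA$ [6], and is therefore null.

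**Part (d).** The construction is in the spirit of the Purgatory games of [13]. The states are $0,\dots,k$, where $k=S-1$. The reward is $0$ at state $0$ and $1$ elsewhere.

- State $0$ always moves to state $1$.
- At $0<i<k$, the joint action $(1,1)$ moves to $i+1$, the joint action $(2,2)$ stays, and the other two move to $0$.
- At $k$, the joint action $(1,1)$ moves to $0$, and the other three stay.

Clearly $D\le S$. If $h_0=0$ and the other coordinates of $h$ are positive, then for $0<i<k$,

$$\operatorname{val}\{r+ph\}(i)=1+h_i-\frac{h_i^2}{h_i+h_{i+1}}.$$

For any $\gamma>0$, take $h_1=1$ and $h_{i+1}=h_i^2/\gamma$. Then $\operatorname{val}\{r+ph\}\ge1-\gamma+h$ at every state. So the value is $1$ everywhere, and the game is learnable.

Now let $\gamma=2\varepsilon\le1/4$. Take $h_1=1/2$ and $h_{i+1}=h_i^2/(2\gamma)\ge h_i$. Form $M'$ by adding, at state $k$, a jump to $0$ with probability

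$$\lambda=\gamma/h_k=\tfrac12(8\varepsilon)^{2^{S-2}}.$$

Then $\operatorname{val}\{r+p'h\}\le1-\gamma+h$ at every state, so $M'$ has value at most $1-2\varepsilon$. The $n$-step histories have total variation distance at most $n\lambda$. Hence $\tau_\varepsilon\ge1/(4\lambda)$. ∎

**Remark 7.2.** The same example bounds $L_\varepsilon$ from below, with no certificate required. Give Player 1 a copy of action $2$, and let exactly one of the two copies jump from $k$ to $0$ with probability $2\lambda$. Both resulting games have value $1$ and $D\le S$.

Any stationary policy gives the safe copy weight at most $1/2$ in one of these games. There it guarantees at most $1-2\varepsilon$, because Player 2 can play action $1$ at $k$ and use the vector $h$ above. Over $T=\lfloor1/(4\lambda)\rfloor$ steps, the two runs can be coupled to agree with probability at least $1/2$. So every algorithm has $\mathbb EL_\varepsilon\ge T/4$ in one of the games.

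*Proof of Corollary 3.4.* Run Algorithm 2 with $T=2,4,8,\dots$ and failure probabilities $\delta/T$, until $\overline\rho-\underline\rho\le\varepsilon$. Then keep $\pi^1$ forever. Theorems 3.1 and 3.2(c), applied at accuracy $\varepsilon/3$, bound the number of steps. For the regret, Lemma 7.1 gives $R_n=O(H+\sqrt{Hn})$, and Theorem 3.3 applies. ∎

## 8 Open Problems

We do not know whether the term $DS^2A$ in Theorem 3.1 can be reduced to $DSA$. That would give the ratio $\tilde O(SA)$ at every accuracy. Although $SA$ is necessary in the worst case, a particular game may need a smaller factor, and it would be useful to determine that factor game by game.

Our lower bound for an individual game concerns algorithms that certify their payoff. A policy alone can be easier to find, for example when Player 1 has only one action. Characterizing that weaker task remains open. Finally, we have counted samples only, and have not addressed the running time of the algorithms.

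## References

[1] A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

[2] S. Akshay, S. Bansal and G. Mahla. Certifying almost-sure reachability in unknown MDPs. arXiv:2610.18119, 2026.

[3] A. Al-Marjani, A. Tirinzoni and E. Kaufmann. Active coverage for PAC reinforcement learning. *COLT*, 2023.

[4] A. Asadi, K. Chatterjee and P. Kebis. PAC learning in turn-based stochastic games with reachability objectives: a decentralized private approach via expected conditional distance. arXiv:2607.14877, 2026.

[5] T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1976.

[6] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.

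[8] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[9] T. T. Cai and M. G. Low. A framework for estimation of convex functions. *Statistica Sinica*, 2015.

[10] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. The reusable holdout: preserving validity in adaptive data analysis. *Science*, 2015.

[12] R. Fruit, M. Pirotta and A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. *NeurIPS*, 2018.

[13] K. A. Hansen, M. Koucký and P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.

[14] A. Y. He and D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.

[15] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

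[16] M. Jafarnia-Jahromi, R. Jain and A. Nayyar. A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. *AISTATS*, 2024.

[17] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[18] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[19] K. Khamaru, E. Xia, M. Wainwright and M. Jordan. Instance-optimality in optimal value estimation: adaptivity via variance-reduced Q-learning. arXiv:2106.14352, 2021.

[20] J. Lee. Dual-anchoring accelerates stochastic fixed-point iteration. arXiv:2611.41468, 2026.

[21] J. Lee, E. K. Ryu and V. Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729, 2026.

[22] J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

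[23] J.-F. Mertens and A. Neyman. Stochastic games. *International Journal of Game Theory*, 1981.

[24] L. S. Shapley. Stochastic games. *PNAS*, 1953.

[25] A. Tuynman, R. Degenne and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*, 2024.

[26] J. Wang, M. Wang and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

[27] C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Online reinforcement learning in stochastic games. *NIPS*, 2017.

[28] Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

[29] M. Zurek and Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*, 2025.

## Appendix A. Inequalities

**Lemma A.1.** *Let $M,M'$ have the same rewards. Suppose a controller, which may stop early, always keeps $\sum_td(p_{x_t},p'_{x_t})\le z$. Then its histories in the two games have total variation distance at most $\sqrt z$.*

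*Proof.* Let $P,P'$ be the two laws. Playing $x$ contributes the factor $e^{-d(p_x,p'_x)/2}$ to their affinity and reduces the remaining budget by $d(p_x,p'_x)$. Induction on the number of remaining steps gives $\sum\sqrt{PP'}\ge e^{-z/2}$. So the total variation distance is at most $\sqrt{1-e^{-z}}\le\sqrt z$. ∎

For a fold $F$ of independent samples from $q$, and $v\in[0,1]^S$, define

$$Z(F,v)=|F|\max_{1\le j\le4}\max\big\{0,\ \Phi_{j+1}(F,v)-\Phi_j(q,v),\ \Phi_{j+1}(q,v)-\Phi_j(F,v)\big\}.$$

**Lemma A.2.** *There is a universal $c>0$ such that $\mathbb Ee^{cZ(F,v)}\le2$ for every fixed $v$.*

*Proof.* Let $\sigma^2=\operatorname{Var}_q(v)$. The function $z\mapsto\log(qe^{-zv})$ vanishes at $0$. On $[0,5]$, its second derivative is the variance of $v$ under a tilted law, which is at least $e^{-5}\sigma^2$. Hence

$$\Phi_j(q,v)-\Phi_{j+1}(q,v)\ge e^{-5}\sigma^2/2.$$

Apply Bernstein's inequality to $e^{-jv}\in[e^{-5},1]$ for $j\le5$. With probability at least $1-10e^{-z}$, for all these $j$,

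$$|\Phi_j(F,v)-\Phi_j(q,v)|\le C\Big(\sigma\sqrt{z/|F|}+z/|F|\Big)\le e^{-5}\sigma^2/2+C'z/|F|.$$

So $\Pr[Z>C'z]\le10e^{-z}$, which gives the claim. ∎

*Proof of Lemma 7.1.* Let $X_t=h(s_t)$ and $\xi_t=r_t-\rho+X_{t+1}-X_t$. By (1), $\xi_t$ has nonnegative conditional mean. So $X_{t+1}-X_t$ has conditional mean at least $-1$, and

$$\mathbb E[X_{t+1}^2-X_t^2]\ge\mathbb E(X_{t+1}-X_t)^2-2H.$$

Summing gives $\sum_{t\le n}\mathbb E\xi_t^2\le2n+2H^2+4Hn\le6(H^2+Hn)$. Now use $\Delta_j(\rho)\le H-\sum_{t\le j}\xi_t$, and apply Kolmogorov's maximal inequality to the martingale part of the sum. ∎

## Appendix B. Proofs for the Offline Setting

We use one counting fact twice. If an episode has $\sum_t1/m(x_t)\ge y$ with $y\le1$, then it increases $\sum_x\log m(x)$ by at least $\log(1+y)\ge y/2$. This potential never exceeds $SA\iota$. Hence

$$\text{at most }2SA\iota/y\text{ episodes have }\textstyle\sum_t1/m(x_t)\ge y. \tag{6}$$

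**Lemma B.1.** *W.h.p., whenever $k\ge K_0$ consecutive episodes all have attainable goals, at least $k/16$ of those goals are met.*

*Proof.* For $j$ samples, the method of types gives $\Pr[j\,\mathrm{KL}(\hat p_x\|p_x)>z]\le(j+1)^Se^{-z}$. Since $\|\sqrt{\hat p_x}-\sqrt{p_x}\|_2^2\le\mathrm{KL}(\hat p_x\|p_x)$, w.h.p. the true kernel is always plausible. Any two plausible laws at $x$ satisfy $d\le8S\iota/m(x)$, provided this bound is at most $1$.

Call an episode *novel* if $\sum_t8S\iota/m(x_t)>1/16$. By (6), at most $256S^2A\iota^2$ episodes are novel.

Suppose the true kernel is plausible and the goal is attainable. Under the chosen kernel, the chosen controller meets the goal with probability at least $1/2$. Stop it just before the episode would become novel, and apply Lemma A.1. It follows that in $M$ the episode meets the goal or is novel with probability at least $1/4$.

Apply the multiplicative Chernoff bound for adapted indicators, with a union bound over intervals of episodes. At least $k/8-\iota$ of the $k$ episodes meet their goal or are novel. Removing the novel ones leaves at least $k/16$. ∎

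**Lemma B.2.** *Let $B\ge8D$, and suppose the fixed goal $(b,y)$ is unattainable from some state. Then $b<y$ everywhere. Under any controller and from any state, the sum of $b$ over $B/2$ steps has mean at most $6y$. Its sum over $KB$ steps exceeds $30Ky$ with probability at most $e^{-K}$.*

*Proof.* Any state can be reached within $B/2$ steps with probability at least $3/4$. Therefore, from every state, every controller collects $y$ in $B/2$ steps with probability less than $2/3$. In particular $b<y$.

Each successive collection of $y$ overshoots by less than $y$. So in a block of $B/2$ steps, given the past, the sum reaches $2jy$ with probability at most $(2/3)^j$. The sum is thus stochastically dominated by $2yG$, where $G$ is geometric with mean $3$.

Since $\mathbb Ee^{G/3}<e^2$, Markov's inequality over $2K$ blocks bounds the probability of exceeding $30Ky$ by $e^{4K-5K}$. ∎

*Proof of Lemma 5.1.* We have $\theta\le1/2$. By (6), at most $K/32$ goals are met in Step 1. By Lemma B.1, one of those $K$ episodes therefore has an unattainable goal. Counts only increase, so $(1/n,\theta)$ is unattainable from the same state. Lemma B.2 now gives (2), and also $n(x)\ge2$ for all $x$.

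There are at most $(T+2)^{SA}$ possible goals of the form $(\mathbf 1_U/n,|U|/(64K))$. By Lemma B.2 and a union bound, w.h.p. each one that is unattainable from some state has total at most $30|U|/64$ along Step 1. For the actual counts $n$, that total is

$$\sum_{x\in U}\frac{n(x)-1}{n(x)}\ge\frac{|U|}2.$$

Hence every goal in Step 2 is attainable.

Let $U_0$ be the unfinished set at the start of some episode, and let $\nu(x)$ count plays in Step 2. Consider the potential $\sum_{x\in U_0}\min\{2,\nu(x)/n(x)\}$. Each term with $x\in U$ has room to grow by more than $1$, and $|U|/(64K)\le1$. So each goal met increases the potential by at least $|U|/(64K)$.

It follows that $|U|$ halves after at most $256K$ goals are met. By Lemma B.1, $K'$ episodes suffice to empty $U$. ∎

For the next two proofs, condition on Step 1. We may suppose that Step 2 reads successors from independent lists drawn in advance, one for each pair. Then $\mathrm{GM}_x$ is defined whether or not Collect succeeds.

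For a fixed positive vector $u$, write $\mathrm{HM}_x(u)=1/(p_xu^{-1})$ for its harmonic mean. Apply Markov's inequality to the product of the sampled values of $u$, and then to that of $1/u$. This gives

$$\Pr\big[\mathrm{GM}_x(u)>e^{\iota/n(x)}p_xu\big]\le e^{-\iota},\qquad\Pr\big[\mathrm{GM}_x(u)<e^{-\iota/n(x)}\mathrm{HM}_x(u)\big]\le e^{-\iota}. \tag{7}$$

*Proof of Lemma 5.2.* Let $x$ be a pair at $s$. The set $\mathcal C_s$ of Lemma 4.1 is independent of the list for $x$, and it has $O(T^3)$ members. Apply the first bound in (7) to $v+c$, for every $v\in\mathcal C_s$ and each of the $T^3$ values of $c$. W.h.p., the top solution then satisfies $\underline Q_x(v)\le r(x)+p_xv$ for all $x$. Its feasibility gives (1). ∎

*Proof of Lemma 5.3.* Put $\lambda=1/T$ and $z_x=2\iota/n(x)$. Define

$$\mathcal L_x(V)=\min\{qV:d(p_x,q)\le z_x\}.$$

This map is monotone and commutes with adding constants. By contraction, the equation $V=\operatorname{val}\{r+(1-\lambda)\mathcal L(V)\}$ has a solution in $[0,T]^S$.

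Let $s_0$ minimize $V$. Set $h=V-V(s_0)$ and $\rho^-=\lambda V(s_0)$. Let $q_x$ attain $\mathcal L_x(h)$, and define

$$p_x^-=(1-\lambda)q_x+\lambda\mathbf 1_{s_0}.$$

Then $d(p_x,p^-_x)\le z_x-\log(1-\lambda)\le\kappa(x)$, and

$$\rho^-+h=\operatorname{val}\{r+p^-h\}\le\operatorname{val}\{r+\mathcal L(h)\}. \tag{8}$$

So $M^-$ has constant value $\rho^-$.

We claim that for each $x$, some $c_x\in\{1/T,\dots,T^2\}$ satisfies

$$\mathcal L_x(h)\le e^{-z_x}\mathrm{HM}_x(h+c_x)-c_x+1/T. \tag{9}$$

For $c>0$, let $u=h+c$ and let $q^c$ be proportional to $p_x/u^2$. Direct calculation gives

$$a(c):=e^{-d(p_x,q^c)}=\frac{(p_xu^{-1})^2}{p_xu^{-2}},\qquad q^cu=a(c)\,\mathrm{HM}_x(u).$$

The function $a$ is continuous and tends to $1$ as $c\to\infty$. There are two cases.

- Suppose $a(c)=e^{-z_x}$ for some $c$. Then $0\le\mathcal L_x(h)\le q^ch=e^{-z_x}\mathrm{HM}_x(h+c)-c$. Since $h\le T$, this forces $c\le T/(e^{z_x}-1)\le T^2$. Rounding $c$ up to the grid gives (9).
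- Otherwise $a(c)>e^{-z_x}$ for all $c$. Take $c=1/T$ and $\zeta=e^{-z_x}/a(c)$. The law $\zeta q^c+(1-\zeta)\mathbf 1_{s_0}$ is admissible in the definition of $\mathcal L_x$. Its mean of $h$ is at most $e^{-z_x}\mathrm{HM}_x(h+c)$, which again gives (9).

Round $h$ up to $v\in\mathcal G^S$. Neither $v$ nor the numbers $c_x$ depend on the lists. By (9) and the second bound in (7), w.h.p.

$$\underline Q_x(v)\ge r(x)+\mathcal L_x(h)-1/T\qquad\text{for all }x.$$

By (8), $v$ is feasible with every grid value at most $\rho^--2/T$. So the lower bound is at least $\rho^--3/T$. If there is no such grid value, the initial bound $0$ suffices. ∎

## Appendix C. Proofs for the Online Setting

*Proof of Lemma 6.1.* Put $\mu=5\eta=1/(4R)$ and $\rho_0=\rho-7R/n$. Let a player who knows $M$ play in consecutive attempts. Each attempt uses the policy from the definition of $R_n$. It ends in failure when its deficit against $\rho$ exceeds $R$, and otherwise ends in success after $n$ steps.

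Measured against $\rho_0$, the deficit within an attempt never exceeds $R+1\le2R$. At a successful end it is at most $-6R$. Success has conditional probability at least $1/2$, so the conditional mean of $e^{\mu\cdot\text{deficit}}$ for a whole attempt is at most

$$(e^{1/2}+e^{-3/2})/2<0.94.$$

Summing over attempts gives, against every opponent,

$$\mathbb E\sup_je^{\mu\Delta_j(\rho_0)}\le e^{1/2}\sum_{i\ge0}0.94^i<28.$$

Define $w_0=\mathbf 1$ and

$$w_{j+1}(s)=\max\Big\{1,\ \min_\pi\max_{a^2}\sum_{a^1}\pi(a^1)e^{\mu(\rho_0-r(x))}p_xw_j\Big\}.$$

By backward induction, $w_j$ is the value of the game in which Player 2 stops at a time $i\le j$ and receives $e^{\mu\Delta_i(\rho_0)}$. So $w_j$ increases to a limit $w\in[1,28]^S$. In the limit, some stationary $\pi^*$ satisfies

$$\sum_{a^1}\pi^*(a^1|s)e^{\mu(\rho_0-r(x))}p_xw\le w(s)\qquad\text{for all }s,a^2.$$

Let $v=1-\frac15\log w\in[0,1]^S$, so that $e^{-\Phi_5(p_x,v)}=e^{-1}(p_xw)^{1/5}$. Jensen's inequality for the fifth root gives the required inequality for $(\rho_0,v)$.

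Round $v$ up to $v^*\in\mathcal G^S$. This loses at most a factor $e^{1/T}$, which is offset by lowering $\rho_0$ by $1/(\eta T)=20R/T$. ∎

*Proof of Lemma 6.2.* Draw all folds in advance, independently, and let the game read its transitions from them. A *schedule* is a legal sequence of at most $J$ operations, each of the form "raise $x$" or "promote $x$". There are at most $(2SA+1)^J$ schedules.

Fix a schedule. It determines which folds are in use after each operation. Hence its top solutions, of which there are at most $J+1$, are functions of the training folds alone. Assign a score to each fold that the schedule uses:

- For a test fold $F'$, let $Y(F')$ be the maximum of $Z(F',v)$ over these top solutions.
- For a training fold $F$ at state $s$ that is retired by a raise, let $Y(F)=\max_{v\in\mathcal C_s}Z(F,v)$. Here $\mathcal C_s$ is the set from Lemma 4.1 immediately before that raise.
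- For every other training fold, let $Y(F)=0$.

First reveal the training folds that are never retired. Next reveal the remaining training folds in the reverse of their order of retirement. Finally reveal the test folds.

Consider a training fold $F$ retired by a raise. Its set $\mathcal C_s$ depends only on the training folds then in use at other states. All of those retire later or never, so they have been revealed before $F$. Similarly, all top solutions are known before any test fold is revealed. Thus each score is a maximum over vectors that are fixed at the moment its fold is revealed.

Apply Lemma A.2 conditionally, bounding each maximum of exponentials by their sum. This gives

$$\mathbb E\exp\Big(c\sum Y\Big)\le\big(2(T+1)^2\big)^J\big(2(J+1)\big)^J.$$

By Markov's inequality and a union bound over schedules, w.h.p.

$$\sum Y=O(J\iota) \tag{10}$$

for every schedule, and in particular for the one that occurs.

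Consider a pair $x$ that fails (3) at level $\ell$ and vector $v$. By Lemma 4.1, $v\in\mathcal C_s$. Therefore

$$\Phi_4(F,v)\le\Phi_3(p_x,v)+\frac{Y(F)}{|F|}\le\Phi_2(F',v)+\frac{Y(F)+Y(F')}{|F|}.$$

Failure thus implies $2^\ell<Y(F)+Y(F')$. Every level above the first is reached through a failure at the previous level. By (10), the sum of $2^\ell$ over all pairs, batches and levels used is $O(J\iota)$.

Whenever a pair with a complete batch is played, it has passed (3). Hence

$$\beta_t\le\frac{\iota+2^\ell}{|F|}+\Phi_2(F',v_t)-\Phi_1(p_{x_t},v_t)\le\frac{\iota+2^\ell+Y(F')}{|F|}.$$

The pair is played at most $4\Lambda|F|$ times before its next batch is complete. Before its first batch is complete, it is played at most $2\Lambda$ times, each with $\beta_t\le2$. Summing these nonnegative upper bounds gives, for every $j\le T$,

$$\sum_{t\le j}\beta_t\le4\Lambda SA+O(\Lambda J\iota)=\tilde O(SA).\qquad∎$$
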